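# A SHORT COMPLETE PROOF OF GAIVORONSKI'S BOUNDS FOR AN EXPECTATION UNDER INCOMPLETE INFORMATION ON THE DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Gaivoronski found the extreme values of an expectation over all distributions which respect the exact binomial confidence limits computed from a sample. His theorem concerns functions which attain their minimum and maximum, and levels α below a threshold reported numerically as 0.4681. It depends on a convexity lemma whose proof was omitted. This paper gives a short elementary proof of the whole theorem, including that lemma, on the whole range of levels. The threshold is identified exactly.

## CONTENTS

1. Introduction
2. Problem formulation
3. Convexity of the confidence limits
4. The extremal measures and the bounds
5. Levels above the threshold

## 1. INTRODUCTION

Consider the stochastic programming problem

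$$\min_{x\in X}\int f(x,\omega)\,dH(\omega), \tag{1}$$

where $H$ is known only through observations $\omega_1,\dots,\omega_s$. Gaivoronski [4] replaced $H$ by the set of all distributions which give every event a probability between its Clopper–Pearson limits [3]. His main result [4, Theorem 1] treats the integral in (1) for fixed $x$. It gives the extremal distributions in this set, estimates the gap between the resulting bounds, and shows that the bounds converge.

The difficulty lies in showing that the proposed extremal distributions are admissible. This requires the lower confidence limit to be convex in the number of successes. That property is stated as Lemma 2 of [4], where the proof is described as very technical and is left out. I know of no published proof of it.

The closest related work concerns other properties of gamma and beta quantiles. Berg and Pedersen [2] proved convexity of the gamma median. Askitis [1] proved log-concavity of a beta quantile in the first parameter when the second is fixed. Lyon [6] compared beta and gamma medians. In our problem both beta parameters vary, with their sum fixed, and none of these results is used.

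The proof below has two parts.

- Convexity of the limits is obtained by induction from the fact that $(1+v/(j-c))^j$ is a convex function of $1/j$. No derivatives or asymptotic expansions of quantiles are needed.
- The optimal values and the gap between them are read from one formula for level sets. This removes the sign analysis of the weights and the separate treatment of odd and even $s$ in [4].

The second part keeps several ideas of [4]: level sets, admissibility from increasing weights, Okamoto's inequality [7], and comparison with the empirical distribution. The admissibility argument is also a special case of Shapley's construction for convex games [8]. Apart from calculus, the theorem uses only Okamoto's inequality and the strong law of large numbers.

Section 2 fixes the notation, Section 3 proves convexity, and Section 4 proves the theorem. Section 5, which the proof does not need, shows that the threshold cannot be raised.

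## 2. PROBLEM FORMULATION

Fix $s\ge1$ and $0<\alpha<1$. Let $U_1<\dots<U_s$ be the order statistics of $s$ independent uniform points of $[0,1]$. The number $N(z)$ of these points in $[0,z]$ is binomial with parameters $s$ and $z$. The confidence limits $a_k=a(s,k)$ and $b_k=b(s,k)$ are given by $a_0=0$, $b_s=1$ and

$$\Pr\{N(a_k)\ge k\}=\alpha\quad(1\le k\le s),\qquad \Pr\{N(b_k)\le k\}=\alpha\quad(0\le k<s). \tag{2}$$

Both sequences are strictly increasing, and $b_k=1-a_{s-k}$.

Let $\omega_1,\dots,\omega_s$ belong to $\Omega\subset R^m$, and let $i_A$ be the number of indices $i$ with $\omega_i\in A$. The admissible set $G_s$ consists of the probability measures $Q$ on $\Omega$ such that

$$a_{i_A}\le Q(A)\le b_{i_A}\quad\text{for every Borel set }A\subset\Omega. \tag{3}$$

The upper constraint for $A$ is the lower constraint for its complement, so only lower constraints need checking. For a given function $g$ we seek the maximum $\bar g_s$ and the minimum $\underline g_s$ of $\int g\,dQ$ over $G_s$.

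To define the threshold, put

$$D(\eta)=e^{2\eta}-2\eta e^\eta-1-\eta^2=\eta^2\Big(-1+\sum_{i\ge3}\frac{2^i-2i}{i!}\,\eta^{i-2}\Big).$$

The bracket increases from $-1$ to $\infty$ on $\eta>0$. Thus $D$ has a single positive zero $h$, at which it passes from negative to positive values. Substitution gives $1.023<h<1.024$. Define

$$\lambda=e^h-1-h=0.7590\ldots,\qquad \bar\alpha=e^{-\lambda}=0.4681\ldots \tag{4}$$

We also write

$$M(\eta)=\int_0^1e^{\eta v}\,dv,\qquad \bar c=2-M(h).$$

Then $\lambda=h(1-\bar c)$. Since $h>1$, we have $\bar c<3-e$.

## 3. CONVEXITY OF THE CONFIDENCE LIMITS

For smooth increasing functions $\varphi,\psi$ on $[0,1]$ with $\varphi(0)=\psi(0)=1$, let

$$K(\varphi,\psi)=\iint_{u,v\ge0,\ u+v\le1}\varphi'(u)\psi'(v)\,du\,dv=\int_0^1(\varphi(v)-1)\,\psi'(1-v)\,dv. \tag{5}$$

The first expression shows that $K$ is symmetric. The second shows that it is affine and monotone in each argument. We apply it to the functions

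$$E_j^c(v)=\Big(1+\frac{v}{j-c}\Big)^j\quad(j>\max\{c,0\}),\qquad E_\infty^c(v)=e^v .$$

For $v\ge0$,

$$\ln E_j^c(v)=\int_{-c}^{v-c}\frac{du}{1+u/j}. \tag{6}$$

The integrand is convex in $1/j$, and the exponential of a convex function is convex. Hence, with $j=\infty$ included,

$$E_j^c(v)\ \text{ and }\ K(E_j^c,\psi)\ \text{ are convex functions of }1/j. \tag{7}$$

Direct integration gives

$$K(\exp,\exp)=1,\qquad K(E_1^c,\psi)=\frac{1}{1-c}\Big(\int_0^1\psi\,dv-1\Big). \tag{8}$$

The first lemma connects $K$ with the confidence limits.

**LEMMA 1.** *Let $j,r\ge1$ be integers with $j+r=s$. For $0<x<y<1$ put $d=y-x$, and define $c,c'$ by $x=(j-c)d$ and $1-y=(r-c')d$. Then*

$$\Pr\{N(x)\le j-1\}-\Pr\{N(y)\le j\}=\binom sj x^j(1-y)^r\,\big[K(E_j^c,E_r^{c'})-1\big].$$

PROOF. The left side is

$$\Pr\{U_j>x\}-\Pr\{U_{j+1}>y\}=\Pr\{x<U_j,\ U_{j+1}\le y\}-\Pr\{U_j\le x,\ y<U_{j+1}\}.$$

The last probability equals $\binom sj x^j(1-y)^r$. The pair $(U_j,U_{j+1})$ has density $\binom sj\, j\xi^{j-1}\,r(1-\zeta)^{r-1}$ on $0<\xi<\zeta<1$. Substituting $\xi=x+ud$ and $\zeta=y-vd$ shows that the other probability equals $\binom sj x^j(1-y)^rK(E_j^c,E_r^{c'})$. ∎

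In particular, $K=1$ for the interval $[x,y]=[b_{j-1},b_j]$. Moving an interval to the right by its own length, and replacing $(j,r)$ by $(j+1,r-1)$, leaves $c$ and $c'$ unchanged. The next lemma describes the effect on $K$.

**LEMMA 2.** *Let $j,r\ge1$ be integers, $c\le\bar c$, $c'<r$ and $K(E_j^c,E_r^{c'})=1$.*

1. *If $r=1$, then $c'>0$.*
2. *If $r\ge2$ and $c'<r-1$, then $K(E_{j+1}^c,E_{r-1}^{c'})>1$.*

PROOF. Write $E_i=E_i^c$ and $\psi=E_r^{c'}$. By (8), $K(E_1,\exp)=(e-2)/(1-c)<1$ and $K(E_\infty,\exp)=1$. So (7) gives

$$K(E_i,\exp)<1\qquad(1\le i<\infty). \tag{9}$$

1\. If $r=1$ and $c'\le0$, then $\psi\le\exp$. Hence $K(E_j,\psi)<1$ by (9), contrary to the hypothesis.

2\. It is enough to show that

$$K(E_{j+1},\psi)\ge1. \tag{10}$$

Indeed, $K(E_{j+1},E_i^{c'})$ is convex in $1/i$. It is less than 1 at $i=\infty$ by (9), and at least 1 at $i=r$ by (10). It therefore exceeds 1 at $i=r-1$.

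If $K(E_1,\psi)<1$, then $j\ge2$, and (10) follows from $K(E_j,\psi)=1$ and (7).

Otherwise $\int_0^1\psi\,dv\ge2-c$ by (8), and we compare $\psi$ with an exponential. Since $c\le\bar c$, there is $\eta\ge h$ with $M(\eta)=2-c$. Put $\chi(v)=e^{\eta v}$ and $M=M(\eta)$. Then $K(E_1,\chi)=1$, and

$$K(E_2,\chi)=\frac2{M^2}\int_0^1(e^{\eta v}-1)(M+1-v)\,dv=1+\frac{D(\eta)}{\eta^2M^2}\ge1 .$$

By (7), $K(E_{j+1},\chi)\ge1$.

We finish with the standard single-crossing argument (see [5]). The function $\ln(\psi/\chi)$ is concave and vanishes at 0. So for some $v_0\in[0,1]$ we have $\psi\ge\chi$ on $[0,v_0]$ and $\psi\le\chi$ on $(v_0,1]$. The weight $w(v)=E_{j+1}'(1-v)$ is positive and decreasing. Consequently

$$K(E_{j+1},\psi)-K(E_{j+1},\chi)=\int_0^1(\psi-\chi)\,w\,dv\ge w(v_0)\int_0^1(\psi-\chi)\,dv\ge0,$$

which proves (10). ∎

For $1\le j\le s$ put

$$d_j=b_j-b_{j-1},\qquad c_j=j-b_{j-1}/d_j.$$

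The restriction on $\alpha$ is needed only to start the induction.

**LEMMA 3.** *If $s\ge2$ and $\alpha\le\bar\alpha$, then $c_1\le\bar c$.*

PROOF. Put $\gamma=h-0.65$. We use two numerical inequalities:

$$\int_0^he^t\Big(\gamma t-\frac{t^2}2\Big)dt>0,\qquad \Big(1+\frac{\lambda}{1.65}\Big)^2<e^\lambda. \tag{11}$$

The integral equals $\gamma[1+(h-1)e^h]-\frac12[(1+(h-1)^2)e^h-2]$. This exceeds $0.396-0.394$, because $1.023<h<1.024$ and $2.78<e^h<2.785$. The second inequality holds with $3/4$ in place of $\lambda$, since $(16/11)^2<2.116<e^{3/4}$. It then holds for $\lambda>3/4$ because $\ln(1+t)/t$ decreases.

Suppose that $c_1>\bar c$. Let $r=s-1$ and $Y=(1-b_1)/d_1$. Lemma 1 and (8) give

$$\int_0^1(1+v/Y)^r\,dv=2-c_1<M(h).$$

On the other hand, apply $1/(1+z)\ge1-z$ and then $e^z\ge1+z$ in (6). This yields $E_r^\gamma(t)\ge e^t[1+(\gamma t-t^2/2)/r]$, so by (11)

$$\int_0^1\Big(1+\frac{hv}{r-\gamma}\Big)^r dv>M(h).$$

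Comparing the two integrals, we get $hY>r-\gamma$, that is, $h(Y+1)>s-0.35$. Also $h(1-c_1)<\lambda$, and $(1-b_0)^s=\alpha$ by (2). Therefore, by (7) and (11),

$$\frac1\alpha=\Big(1+\frac{1-c_1}{Y+1}\Big)^s<E_s^{0.35}(\lambda)\le\max\{E_2^{0.35}(\lambda),\,e^\lambda\}=\frac1{\bar\alpha}.$$

This contradicts $\alpha\le\bar\alpha$. ∎

We can now prove the property left unproved in [4].

**LEMMA 4.** *If $0<\alpha\le\bar\alpha$, then for $1\le j\le s-1$*

$$b_{j+1}-b_j<b_j-b_{j-1},\qquad a_{j+1}-a_j>a_j-a_{j-1}.$$

PROOF. Since $a_k=1-b_{s-k}$, it suffices to treat $b$. Assume that $c_j\le\bar c$, which holds for $j=1$ by Lemma 3. Put $r=s-j$, $c'=r-(1-b_j)/d_j$ and $z=b_j+d_j$. Then

$$b_j=(j+1-c_j)d_j,\qquad 1-z=(r-1-c')d_j,$$

and $K(E_j^{c_j},E_r^{c'})=1$ by Lemma 1. We claim that $b_{j+1}<z$.

If $r=1$, Lemma 2 gives $z>1=b_{j+1}$. If $r\ge2$, then $b_{j+1}<1$, so we may assume $z<1$, that is, $c'<r-1$. Lemma 2, together with Lemma 1 for the interval $[b_j,z]$, now gives

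$$\Pr\{N(z)\le j+1\}<\Pr\{N(b_j)\le j\}=\alpha,$$

and the claim follows from (2).

Thus $d_{j+1}<d_j$. Hence $c_{j+1}=j+1-b_j/d_{j+1}<j+1-b_j/d_j=c_j\le\bar c$, and the induction continues. ∎

## 4. THE EXTREMAL MEASURES AND THE BOUNDS

Let $g$ be a Borel function which attains its minimum on $\Omega$ at $\omega^0$ and its maximum at $\omega^{s+1}$. List the observations as $\omega^1,\dots,\omega^s$ in nondecreasing order of $g$. Ties and repeated points are allowed. Define

$$p_s^i=a_i-a_{i-1},\quad q_s^i=a_{s-i+1}-a_{s-i}\quad(1\le i\le s),\qquad p_s^{s+1}=q_s^0=b_0=1-a_s .$$

With $\delta_\omega$ the unit mass at $\omega$, consider the probability measures

$$\bar H_s=\sum_{i=1}^{s+1}p_s^i\,\delta_{\omega^i},\qquad \underline H_s=\sum_{i=0}^{s}q_s^i\,\delta_{\omega^i}.$$

**THEOREM 1** (Gaivoronski [4]). *Let $0<\alpha\le\bar\alpha$, and let $g$ be as above.*

1. *The measures $\bar H_s$ and $\underline H_s$ belong to $G_s$ and respectively maximize and minimize $\int g\,dQ$ over $G_s$. Thus*

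$$\bar g_s=\sum_{i=1}^{s+1}p_s^i\,g(\omega^i),\qquad \underline g_s=\sum_{i=0}^{s}q_s^i\,g(\omega^i).$$

2. *If $\Delta_g=\max g-\min g$ is positive, then*

$$\bar g_s-\underline g_s<\Delta_g\sqrt{\frac{2|\ln\alpha|}{s}}.$$

*For constant $g$ both sides are zero.*

3. *If the observations are independent with common distribution $H$, then $\bar g_s$ and $\underline g_s$ tend to $\int g\,dH$ with probability 1 as $s\to\infty$.*

PROOF.

1\. By Lemma 4 the weights $p_s^1,\dots,p_s^s$ increase, so any $k$ of them add up to at least $p_s^1+\dots+p_s^k=a_k$. The weights $q_s^1,\dots,q_s^s$ are the same numbers in reverse order. Hence both measures satisfy the lower constraints in (3) and belong to $G_s$.

Put $t_i=g(\omega^i)$ and $A_t=\{\omega:g(\omega)\le t\}$. Every probability measure $Q$ on $\Omega$ satisfies

$$\int g\,dQ=t_{s+1}-\int_{t_0}^{t_{s+1}}Q(A_t)\,dt. \tag{12}$$

For $t_i\le t<t_{i+1}$, the set $A_t$ contains exactly $i$ observations. It also contains $\omega^0$ but not $\omega^{s+1}$. So for every $Q\in G_s$,

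$$\bar H_s(A_t)=a_i\le Q(A_t)\le b_i=\underline H_s(A_t). \tag{13}$$

Inserting (13) in (12) proves the first statement.

2\. The same two formulas give

$$\bar g_s-\underline g_s=\sum_{i=0}^s(b_i-a_i)(t_{i+1}-t_i). \tag{14}$$

Okamoto's inequality [7] states that $\Pr\{N(z)/s-z\ge\varepsilon\}<e^{-2s\varepsilon^2}$ for $0<z<1$ and $\varepsilon>0$. Take $\varepsilon=\sqrt{|\ln\alpha|/(2s)}$, so that the right side is $\alpha$. Then (2) forces $a_i>i/s-\varepsilon$ for $i\ge1$, and this is trivial for $i=0$. Consequently $b_i-a_i=1-a_{s-i}-a_i<2\varepsilon$, and (14) gives the second statement.

3\. Convexity gives $a_k\le(k/s)a_s\le k/s$, so the empirical distribution belongs to $G_s$. Therefore

$$\underline g_s\le\frac1s\sum_{i=1}^sg(\omega_i)\le\bar g_s .$$

Since $g$ is bounded, the middle term tends to $\int g\,dH$ with probability 1 by the strong law of large numbers. The gap tends to zero by statement 2. ∎

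## 5. LEVELS ABOVE THE THRESHOLD

It remains to confirm that (4) is the exact value of the constant computed in [4]. Let $\bar\alpha<\alpha<1$, and let $Z_t$ denote a Poisson variable with mean $t$. By the Poisson limit theorem, for fixed $k$ we have $s\,b(s,k)\to\lambda_k$, where $\Pr\{Z_{\lambda_k}\le k\}=\alpha$.

Put $\eta=\lambda_1-\lambda_0>0$. The equations for $k=0,1$ give $e^\eta=1+\lambda_1$ and $e^\eta-1-\eta=|\ln\alpha|<\lambda$. Hence $\eta<h$, and

$$\Pr\{Z_{\lambda_1+\eta}\le2\}=\alpha\,\frac{(e^\eta+\eta)^2+1}{2e^{2\eta}}=\alpha\Big(1-\frac{D(\eta)}{2e^{2\eta}}\Big)>\alpha .$$

It follows that $\lambda_2-\lambda_1>\lambda_1-\lambda_0$. For all large $s$ we therefore have $b_2-b_1>b_1-b_0$, that is, $p_s^{s-1}>p_s^s$.

If the points $\omega^1,\dots,\omega^{s+1}$ are distinct, the set $\{\omega^1,\dots,\omega^{s-2},\omega^s\}$ then has $\bar H_s$-measure less than $a_{s-1}$, so $\bar H_s\notin G_s$. Thus $\bar\alpha$ is the largest level at which Lemma 4, or Theorem 1, holds for all sample sizes.

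## REFERENCES

1. Askitis, D.: Logarithmic concavity of the inverse incomplete beta function with respect to parameter. arXiv:1710.09708 (2017).
2. Berg, C. and H.L. Pedersen: Convexity of the median in the gamma distribution. *Arkiv för Matematik* **46** (2008), 1–6.
3. Clopper, C.J. and E.S. Pearson: The use of confidence or fiducial limits illustrated in the case of the binomial. *Biometrika* **26** (1934), 404–413.
4. Gaivoronski, A.A.: Computing bounds for the solution of the stochastic optimization problem with incomplete information on distribution of random parameters. IIASA Working Paper WP-86-72, Laxenburg, 1986.
5. Karlin, S. and A. Novikoff: Generalized convex inequalities. *Pacific Journal of Mathematics* **13** (1963), 1251–1279.
6. Lyon, R.F.: On the median of the beta distribution in relation to the median of the gamma distribution. arXiv:2610.39202 (2026).
7. Okamoto, M.: Some inequalities relating to the partial sum of binomial probabilities. *Annals of the Institute of Statistical Mathematics* **10** (1958), 29–35.
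8. Shapley, L.S.: Cores of convex games. *International Journal of Game Theory* **1** (1971), 11–26.
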